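# Context Switching Does Not Force Instability in Robust Temporal Logic Control over Bounded Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that enforces a temporal logic specification by reacting to an environment forms a switched system, whose solutions can diverge even when every mode is stable. We show when this can be avoided. We consider nonlinear plants on $\mathbb R^n$ with a compact input set, bounded labelled regions, and dynamics that do not depend on the logical context. Suppose that an untimed specification can be enforced with a positive robustness margin, and with solutions that are bounded whenever the context is eventually constant. Then it can be enforced with any smaller margin inside a compact set, under arbitrarily fast switching. This set does not depend on the specification, and for *Linear Temporal Logic* the controller is finite-state. For mode-target specifications the boundedness hypothesis holds automatically.

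For affine plants with convex input constraints we obtain a separation principle. If the plant can be kept robustly bounded from every initial state, then every robustly realizable specification over bounded regions is robustly realizable with bounded solutions.

## I. INTRODUCTION

Reactive control from Linear Temporal Logic (LTL) specifications combines two loops. A logical layer answers the moves of an environment, and a feedback layer carries out these decisions on a continuous plant. In the context-triggered design of Nayak, Egidio, Della Rossa, Schmuck and Jungers [1], the environment may change the logical context at any instant, and each change can activate another feedback law. The closed loop is therefore a switched system, and it can satisfy its specification while its state diverges.

This problem is identified in [1, Sec. VI-C], where its formal study is left open. Two remedies are sketched there: enclosing the plant in a large artificial wall, and assuming a dwell time for the environment. Both change the problem. The wall may make the specification unrealizable, and the dwell time restricts the environment.

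This paper asks whether a controller with bounded solutions exists for the problem as posed. As in [1], instability means unboundedness of solutions.

### A. Motivating Example, Challenges and Contributions

**Example.** Consider two bounded targets $\mathcal T_1,\mathcal T_2$ and an environment that selects one of two modes $\mathcal M_1,\mathcal M_2$. The mode-target specification

$$\bigwedge_{i}\big(\Diamond\Box\mathcal M_i\Rightarrow\Diamond\Box\mathcal T_i\big)\tag{1}$$

can be enforced by applying, in mode $\mathcal M_i$, a feedback law that stabilizes $\mathcal T_i$. An environment that alternates between the modes may then drive the state to infinity without violating (1). Here one can simply finish each trip before reading the mode again. For a general specification, it is not clear that any repair exists.

**Challenges.** *First*, context changes cannot be filtered out, because the specification may make each of them relevant. *Second*, the boundedness of each solution with finitely many switches gives no bound that is uniform over switching signals or disturbances. *Third*, a specification may require the plant to stay away from all regions for an unknown time while remaining able to return.

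**Contribution.** Throughout, the input set is compact, the regions are bounded, and the context enters the specification but not the plant equations. The robustness margin covers additive disturbances and labelling errors.

1. For every nonlinear plant and untimed specification, robust realizability with bounded solutions under eventually constant contexts implies robust realizability with uniformly bounded solutions under all contexts (Theorem 1). The loss of margin is arbitrarily small, and one compact set serves all specifications. Under this hypothesis, a large enough wall preserves realizability and no dwell time is needed.
2. Robust realizability alone suffices for (1), and for its conjunction with any other formula (Corollary 1).
3. For affine plants with convex input constraints, robust realizability alone suffices for *all* specifications exactly when the plant can be kept robustly bounded from every initial state (Theorem 2). The resulting margin is positive but may be much smaller.

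These are existence results. They do not assert that a given controller is stable, and they give no estimate of the size of the wall or the cost of synthesis.

### B. Literature Review

Three lines of work are related. *First*, switched systems with several equilibria are known to be bounded under dwell-time conditions [2] or given a common Lyapunov function [3]; see [4] for background. Closest in spirit is the theorem of Hespanha and Morse [5]: stabilizing linear controllers for a linear plant can be realized so that arbitrary switching between them is stable. It involves neither logical objectives nor input constraints.

*Second*, Liu proved that finite abstractions are complete up to a robustness margin, in discrete time [6] and for sampled-data control [7]. These results concern compact state spaces, and in [7] the wall is part of the specification. We prove that a suitable wall exists. Our game construction adapts this approach to an unbounded state space, using the control-with-a-guide method of Krasovskii and Subbotin [8].

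*Third*, the framework of [1] has been developed towards faster game solving [9] and towards robust predictive control on bounded state spaces [10]. Mode-target games originate in [11].

Two ideas in our proof have relatives in computer science. Postponing the moves of one process past those of another is the basis of Lipton's reduction [12]. The passage from bounds on individual plays to a uniform bound is studied for other games on infinite graphs in [13].

## II. PRELIMINARIES

We write $\mathbb B(x,r)$ for the closed Euclidean ball with centre $x$ and radius $r$.

### A. Dynamical Systems

The plant is

$$\dot x=f(x,u)+d,\qquad x\in\mathbb R^n,\quad u\in U,\tag{2}$$

where $d$ is a measurable disturbance. A finite set $\mathtt{AP}_S$ of regions defines a labelling $L:\mathbb R^n\to\Sigma:=2^{\mathtt{AP}_S}$.

**Assumption 1.** The set $U\subset\mathbb R^m$ is nonempty and compact. The function $f$ is continuous, and locally Lipschitz in $x$ uniformly in $u$. The label $L(x)$ equals $\emptyset$ outside a bounded set.

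This assumption is in force in Sections II–VI. No regularity of the regions is required.

### B. Signals and Specifications

**Signals.** Let $\Gamma$ be a finite nonempty set of *contexts*. A *letter* is an element of $\Theta:=\Sigma\times\Gamma$. A *signal* is a right-continuous map $\theta:[0,\infty)\to\Theta$ with finitely many changes in each bounded interval. No lower bound is imposed on the time between changes.

**Traces.** A *trace* of $\theta$ is a word $\theta(\tau_0)\theta(\tau_1)\cdots$, where $0=\tau_0<\tau_1<\cdots$ tends to infinity and includes all times at which $\theta$ changes. For a finite or infinite word $w$, let $\langle w\rangle$ be obtained by replacing each finite maximal block of equal letters by one letter. Two words are *equivalent* if $\langle w\rangle=\langle w'\rangle$. The traces of a signal form one equivalence class.

**Specifications.** A *specification* is any set $\phi\subseteq\Theta^\omega$, for example the set of models of an LTL formula. Following [1], a signal *satisfies* $\phi$ if all its traces belong to $\phi$. We call an infinite word *good* if all equivalent words belong to $\phi$.

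### C. Games on Graphs

We use two standard facts. If $\phi$ is $\omega$-regular, then so is the set of good words, because $\omega$-regular languages are closed under complement and under stutter closure [14]. The good words are then recognized by a deterministic parity automaton [15]. Moreover, in a finite parity game, Player 0 has one memoryless strategy that wins from all of its winning vertices [15].

## III. PROBLEM STATEMENT

An *environment* is a pair $(\theta,d)$ of a signal and a disturbance. We allow all causal controllers, including those with infinite memory or direct access to $d$.

**Definition 1.** A *controller* from $x_0$ maps environments to measurable inputs $u:[0,\infty)\to U$, such that environments agreeing on $[0,t)$ give inputs agreeing almost everywhere on $[0,t)$. Let $\xi$ be the resulting maximal solution of (2) from $x_0$.

The environment and its solution are *$\delta$-admissible* if $|d|\le\delta$ and the label in $\theta(t)$ belongs to $L(\mathbb B(\xi(t),\delta))$ wherever $\xi(t)$ is defined. The controller *$\delta$-realizes* $\phi$ if, for every $\delta$-admissible environment, $\xi$ exists on $[0,\infty)$ and $\theta$ satisfies $\phi$. It does so *within* $C$ if all these solutions stay in $C$.

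For $\delta>0$, every context history and every disturbance bounded by $\delta$ occur in an admissible environment: it suffices to refresh the label whenever the state has moved by $\delta$. For $\delta=0$, we recover the condition on traces in [1, Problem 1]. We describe our controllers only on admissible histories, and elsewhere they may apply a fixed input.

**Definition 2.** An admissible solution is *settled* if its signal $\theta$ is eventually constant. A specification is *homing* if it contains no word ending in $(\emptyset,\kappa)^\omega$, for any $\kappa\in\Gamma$.

Formula (1) is homing when $\Gamma$ is the set of modes, and so is every stronger specification. If a controller has bounded solutions whenever the context is eventually constant, then in particular its settled solutions are bounded.

**Problem 1.** Given a specification that is realizable with a positive margin from each point of a compact set $K$, determine when it is realizable with a positive margin within a compact set.

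An obvious necessary condition is that some controller realizing the specification with a positive margin has bounded settled solutions. We show that this condition is sufficient.

## IV. SYNTHESIS OVERVIEW

The construction has four steps. We build a game on a countable partition of $\mathbb R^n$ (Section IV-A) and turn the given controller into a strategy (Section IV-B). We then replace this strategy by one that uses finitely many cells (Section IV-C) and implement the result on the plant (Section IV-D).

Fix $0<\delta'<\delta$ and set

$$\gamma:=\frac{\delta-\delta'}{6},\qquad M(x):=1+2\delta+\max_{u\in U}|f(x,u)|.$$

### A. Game Construction

**Lemma 1.** There is a function $\varepsilon:\mathbb R^n\to(0,\min\{1,\gamma\}]$ such that, for all $x,y$ and $u\in U$,

$$|f(y,u)-f(x,u)|\le\gamma\qquad\text{if }|y-x|\le4\varepsilon(x),\tag{3}$$

$$|\varepsilon(y)-\varepsilon(x)|\le\frac{\gamma\,|y-x|}{M(x)}\qquad\text{if }|y-x|\le1.\tag{4}$$

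*Proof.* By continuity and compactness, there is a nonincreasing function $\chi:[0,\infty)\to(0,\min\{1,\gamma\}]$ such that (3) holds with $\chi(|x|)$ in place of $\varepsilon(x)$, and $\chi(s)\le\gamma/M(x)$ whenever $|x|\le s+1$. Take $\varepsilon(x):=\int_{|x|}^\infty e^{-s}\chi(s)\,ds$. Then $\varepsilon(x)\le\chi(|x|)$, which gives (3). If $|y-x|\le1$, the integrand is at most $\gamma/M(x)$ between $|x|$ and $|y|$, which gives (4). ∎

Put $h(x):=\varepsilon(x)/M(x)$, so that $2\gamma h(x)\le\delta h(x)\le\varepsilon(x)$. Cover each shell $\{j\le|x|\le j+1\}$ by finitely many balls $\mathbb B(x,\gamma h(x))$ centred in it. Enumerate these balls, remove from each the earlier ones, and discard empty sets. This partitions $\mathbb R^n$ into *cells*, and every bounded set meets only finitely many of them.

Each cell $N$ has a centre $x_N$ with $N\subseteq\mathbb B(x_N,\gamma h_N)$, where $h_N:=h(x_N)$. We also write $\varepsilon_N:=\varepsilon(x_N)$. For a measurable input $u:[0,h_N]\to U$, define

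$$p(N,u):=x_N+\int_0^{h_N}f(x_N,u(t))\,dt .$$

Let $\mathrm{Suc}(N,u)$ be the set of cells meeting $\mathbb B\big(p(N,u),(\delta'+2\gamma)h_N\big)$. This ball lies in $\mathbb B(x_N,\varepsilon_N)$. Hence each cell has finitely many successors, taken over all inputs.

Finally, put $\Sigma_N:=L\big(\mathbb B(x_N,\delta'+2\gamma)\big)$. A cell is *outer* if $\Sigma_N=\{\emptyset\}$. The remaining cells form the *core*, which is finite by Assumption 1.

**Definition 3.** Round $k$ of the game $\mathcal G$ starts at a cell $N_k$ and has three moves:

1. Player 1 announces a nonempty finite word $w_k$ over $\Sigma_{N_k}\times\Gamma$.
2. Player 0 chooses an input $u_k:[0,h_{N_k}]\to U$.
3. Player 1 chooses $N_{k+1}\in\mathrm{Suc}(N_k,u_k)$.

The *word* of a play is $w_0w_1\cdots$. We write $t_k:=\sum_{j<k}h_{N_j}$ and call $\lim_k t_k$ the *duration* of the play.

The duration can be finite, but not if some cell is visited infinitely often.

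One estimate links the game to the plant. Let $y$ solve (2) with input $u$, with $|d|\le\delta$, and with $|y(0)-x_N|\le2\varepsilon_N$. By (3), its speed is at most $M(x_N)$ while it lies in $\mathbb B(x_N,4\varepsilon_N)$. Hence $y$ exists on $[0,h_N]$, travels a distance of at most $\varepsilon_N$, and satisfies

$$\Big|\,y(h_N)-p(N,u)-\Big(y(0)-x_N+\int_0^{h_N}d(t)\,dt\Big)\Big|\le\gamma h_N.\tag{5}$$

**Lemma 2.**

(a) Let $y$ solve (2) on $[0,h_N]$ with input $u$, with $|d|\le\delta'$, and with $y(0)\in N$. Let $N'$ be the cell of $y(h_N)$. Then $N'\in\mathrm{Suc}(N,u)$, and $L(\mathbb B(y(t),\delta'))\subseteq\Sigma_{N'}$ for all $t\in[0,h_N]$. Also, $L(\mathbb B(y(0),\delta'))\subseteq\Sigma_N$.

(b) If $N'$ is a successor of an outer cell, then $\emptyset\in\Sigma_{N'}$.

*Proof.* By (5), $|y(h_N)-p(N,u)|\le(\delta'+2\gamma)h_N$. Moreover, $|y(t)-x_{N'}|\le\varepsilon_N+\gamma h_{N'}\le2\gamma$ and $|y(0)-x_N|\le\gamma$. This proves (a). For (b), if $N$ is the outer cell, then $L(x_N)=\emptyset$ and $|x_N-x_{N'}|\le\varepsilon_N+\gamma h_{N'}\le2\gamma$. ∎

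### B. From Controllers to Strategies

**Lemma 3.** Suppose that a controller $\delta$-realizes $\phi$ from $x_0$. Then Player 0 has a strategy from the cell of $x_0$ such that

**(G1)** every play of infinite duration has a good word.

If the settled solutions of the controller are bounded, then in addition

**(G2)** every play with an eventually constant word visits only finitely many cells.

*Proof.* Player 0 builds an environment round by round and simulates the controller against it. Let $z$ be the simulated solution. We maintain the invariant

$$|z(t_k)-a|\le\varepsilon(a)\quad\text{for some }a\in N_k,\tag{6}$$

which holds initially with $a=x_0$.

In round $k$, abbreviate $N=N_k$, $\varepsilon=\varepsilon_N$ and $h=h_N$. By (4) and (6),

$$|z(t_k)-x_N|\le\varepsilon+2\gamma h\le2\varepsilon .$$

On $[t_k,t_{k+1})$, let $\theta$ spell $w_k$ on subintervals of equal length. Let $d$ be the constant $d_k$, pointing from $z(t_k)$ towards $x_N$, such that $|d_k|\le\delta$ and

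$$|z(t_k)+hd_k-x_N|=\max\{0,\ |z(t_k)-x_N|-\delta h\}\le\varepsilon+(2\gamma-\delta)h .$$

By causality, the controller's input on $[t_k,t_{k+1})$ is now determined. Player 0 plays it as $u_k$. By (5),

$$|z(t_{k+1})-p(N,u_k)|\le\varepsilon+(3\gamma-\delta)h .$$

The next cell contains a point $a'$ within $(\delta'+2\gamma)h$ of $p(N,u_k)$. Since $|a'-x_N|\le\varepsilon$, (4) gives

$$|z(t_{k+1})-a'|\le\varepsilon+(5\gamma+\delta'-\delta)h=\varepsilon-\gamma h\le\varepsilon(a') .$$

Thus (6) is preserved. During the round, $|z(t)-x_N|\le3\varepsilon\le3\gamma$. Every announced label therefore lies in $L(\mathbb B(z(t),\delta'+5\gamma))$, so it is $\delta$-admissible.

If the duration is infinite, we have built an admissible environment whose signal has the word of the play as a trace. This proves (G1).

Now let the word be eventually constant. If the duration is infinite, then $z$ is settled and hence bounded. If the duration is $T<\infty$, extend the environment beyond $T$ by its final letter and $d=0$. If $z$ were unbounded on $[0,T)$, this environment would be admissible and its maximal solution would end at $T$, contrary to Definition 1. In both cases $z$ is bounded during the play, and (6) gives (G2). ∎

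### C. Confining the Play

The central step is the following statement, proved in Section V.

**Proposition 1.** There are a finite set of cells $\mathcal S_\infty$ and, for each cell $N_0$, a finite set of cells $\mathcal S(N_0)$ and an integer $j(N_0)$, all independent of $\Gamma$ and $\phi$, with the following property. If Player 0 has a strategy from $N_0$ satisfying (G1) and (G2), then it has a strategy from $N_0$ under which every play

1. has a good word;
2. stays in $\mathcal S(N_0)$, and stays in $\mathcal S_\infty$ from its first visit to the core;
3. visits the core within $j(N_0)$ rounds, if $\phi$ is homing.

### D. Constructing the Hybrid Controller

A strategy in $\mathcal G$ defines a *sampled controller*. At time $t_k$, it reads the cell $N_k$ of the state. It takes as $w_k$ the sequence of letters observed on $[t_{k-1},t_k]$, with $w_0=\theta(0)$. It then applies the strategy's input for $h_{N_k}$ time units. We call the controller *finite-state* if it uses finitely many cells and input segments, and selects each segment from the current cell and the state of a finite automaton.

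**Theorem 1.** Let Assumption 1 hold and let $0<\delta'<\delta$. There is a compact set $C_\infty$, and for every compact $K\subset\mathbb R^n$ there is a compact set $C_K$, such that the following holds for every context set $\Gamma$ and every specification $\phi$.

Suppose that, from each $x_0\in K$, some controller $\delta$-realizes $\phi$ and has bounded settled solutions. Then there is a sampled controller that

1. $\delta'$-realizes $\phi$ within $C_K$ from every point of $K$;
2. keeps each $\delta'$-admissible solution in $C_\infty$ from the first time a nonempty label is observed;
3. is finite-state if $\phi$ is $\omega$-regular, in particular if $\phi$ is an LTL formula.

*Proof.* Apply Lemma 3 and Proposition 1 to each of the finitely many cells $N_0$ meeting $K$. Let $\mathcal S_K$ be the union of the sets $\mathcal S(N_0)$. Let $C_K$ and $C_\infty$ be the closed $1$-neighbourhoods of the unions of the cells in $\mathcal S_K$ and $\mathcal S_\infty$, respectively.

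Run the resulting sampled controller against a $\delta'$-admissible environment. By Lemma 2(a) and induction, the observed cells and words form a play of the strategy. This play stays in the finite set $\mathcal S_K$, so the sampling intervals have a positive lower bound and $t_k\to\infty$. Its word is good and is equivalent to the traces of $\theta$. Hence $\theta$ satisfies $\phi$.

The state moves by at most $1$ per round, so it stays in $C_K$. If a nonempty label occurs in $w_k$, then $N_k$ is a core cell, which gives item 2.

For item 3, take the product of $\mathcal G$ with a deterministic parity automaton for the good words, and with one bit recording whether the core has been visited. Declare that Player 0 loses on leaving $\mathcal S_K$, or on leaving $\mathcal S_\infty$ once the bit is set. An announced word matters only through the automaton state it reaches and the largest priority it meets. An input matters only through its successor set. We thus obtain a finite parity game, which Player 0 wins from all initial cells. A memoryless winning strategy gives a finite-state controller, to which the preceding argument applies unchanged. ∎

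The hypothesis allows the bound on a settled solution to depend arbitrarily on the signal and the disturbance. The conclusion is uniform in both, and also in the specification.

**Corollary 1.** Let $\phi$ be homing and $\delta$-realizable from each point of $K$. Then the conclusions of Theorem 1 hold. Moreover, the controller can be chosen so that all $\delta'$-admissible solutions lie in $C_\infty$ after a time $T_K$ that does not depend on $\phi$.

*Proof.* A settled solution satisfies $\phi$, so its final label is nonempty. It therefore eventually remains within distance $\delta$ of a bounded region, and Theorem 1 applies. The time bound follows from item 3 of Proposition 1 and $h_N\le1$. In the finite parity game, this deadline is enforced by a bounded counter. ∎

**Corollary 2.** Let $f$ be polynomial, and let $U$, $K$ and the regions be semialgebraic, all with rational coefficients. Let $\phi$ be an LTL formula. There is an algorithm that halts exactly when the hypothesis of Theorem 1 holds for some $\delta>0$. It then returns a finite-state controller that realizes $\phi$ from $K$, with a positive margin and within a compact set.

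*Proof.* By Carathéodory's theorem, each point $p(N,u)$ is attained by an input with at most $n+1$ constant pieces. The controller of Theorem 1 is therefore described by finitely many real parameters, together with finite lists of cells, label sets and successor sets.

Its correctness uses only the winning strategy and the following conditions, which suffice for Lemma 2(a):

- Each cell is a ball $\mathbb B(x_N,\gamma h_N)$ minus finitely many balls.
- We have $0<\varepsilon_N\le\min\{1,\gamma\}$ and $h_N=\varepsilon_N/M(x_N)$, and (3) holds at $x_N$.
- The listed labels include $\Sigma_N$.
- The listed successors cover the balls defining $\mathrm{Suc}$, and the initial cells cover $K$.

For fixed lists, the existence of such parameters is a first-order sentence over the reals. Enumerate the lists whose parity game is won, and decide this sentence for each by the Tarski–Seidenberg procedure. A success yields a controller with bounded solutions and algebraic parameters. Theorem 1 guarantees a success whenever its hypothesis holds. ∎

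## V. SYNTHESIS DETAILS: HIGH-LAYER

We now prove Proposition 1. Context changes that occur outside the core could also have occurred in one burst upon re-entry, and a correct strategy must already cope with that burst. This will let us handle each trip outside the core with at most two fixed feedback laws, one for waiting and one for returning.

Successor sets do not depend on the announced words. In Sections V-A and V-B we therefore consider the game on cells alone.

### A. Return Laws

For a subset $F$ of the core, let $\mathrm{Attr}(F)$ be the set of outer cells from which Player 0 can force the play to reach the core, with the first core cell lying in $F$.

Each cell has finitely many successors. By König's lemma, such a strategy therefore succeeds within a bounded number of rounds. Call the least achievable bound the *rank* of the cell. For each cell of $\mathrm{Attr}(F)$, fix an input whose successors all lie in $F$ or are cells of $\mathrm{Attr}(F)$ of smaller rank. This defines the *return law* $\rho_F$. From a given cell, it can reach only finitely many cells before entering $F$.

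### B. Waiting Laws

Let $Y$ be a set of outer cells and $F_0$ a subset of the core. A *waiting set* for $(Y,F_0)$ is a finite set $Z\subseteq Y$ in which every cell has an input whose successors all lie in $Z\cup F_0$. A choice of such inputs is a *waiting law*. Finite unions of waiting sets are waiting sets.

**Lemma 4.** Suppose that Player 0 has a strategy from $N\in Y$ under which every play either stays in $Y$ until it reaches $F_0$, or stays in $Y$ forever and visits finitely many cells. Then $N$ belongs to a waiting set for $(Y,F_0)$.

*Proof.* Let $W$ be the union of all waiting sets, and suppose $N\notin W$. Consider the tree of histories of the strategy that avoid $W\cup F_0$. All its cells lie in $Y$.

Suppose that only finitely many distinct cells occur at or below some node. Each of these cells has an input whose successors are among these cells, in $F_0$, or in $W$. Add one waiting set for each of the finitely many successors in $W$. The result is a waiting set containing the cell of the node, which is impossible.

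Hence infinitely many distinct cells occur below every node. Repeatedly descending to a cell not yet visited gives a play that stays in $Y$ and visits infinitely many cells. This contradicts the hypothesis. ∎

Consider triples $(N,F_0,\mathcal F)$, where $N$ is an outer cell, $F_0$ is a subset of the core, and $\mathcal F$ is a family of subsets of the core. Let $Y(\mathcal F)$ be the set of outer cells lying in $\mathrm{Attr}(F)$ for every $F\in\mathcal F$. Call the triple *feasible* if $N$ belongs to a waiting set for $(Y(\mathcal F),F_0)$. For each feasible triple, fix one such waiting set and a waiting law.

Let $\mathcal E(N)$ collect, over all feasible triples with first entry $N$, the cells of the fixed waiting set and the cells reachable from it under the laws $\rho_F$, $F\in\mathcal F$. Since the core is finite, there are finitely many such triples. Hence $\mathcal E(N)$ is finite.

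For a finite set $\mathcal N$ of cells, let $\mathcal N^+$ be the set of cells reachable from $\mathcal N$ in at most two rounds, and put

$$\widehat{\mathcal N}:=\mathcal N^+\cup\bigcup_{N\in\mathcal N^+\text{ outer}}\mathcal E(N).$$

Define $\mathcal S_\infty$ by applying this operation to the core. Define $\mathcal S(N_0)$ by applying it to the core together with $N_0$. None of these definitions involves $\Gamma$ or $\phi$.

### C. Postponing Context Switches

*Proof of Proposition 1.* Let $\sigma$ satisfy (G1) and (G2). Alongside the actual play, Player 0 builds a *shadow history* consistent with $\sigma$. A round is *synchronized* if, after its word has been announced, the actual and shadow histories are at the same cell and have equivalent words.

Round 0 is synchronized by copying it. In a synchronized round, Player 0 plays the input that $\sigma$ prescribes for the shadow history. If the current cell or the next cell is in the core, the next cell and its word are copied to the shadow history, and the next round is synchronized.

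If both cells are outer, an *excursion* starts at the next cell $N$. It lasts until the core is reached. Let $H$ be the shadow history extended to $N$, before any word is announced there, and let $v$ be the word of $H$. The last letter of $v$ has label $\emptyset$.

*Step 1: choosing the laws.* An *extension* is a history consistent with $\sigma$ that extends $H$, ends with a cell, and has only outer cells from $N$ on, except possibly the last. We count $H$ itself as an extension. An extension is *quiet* if its word is equivalent to $v$. Let $Y_0$ and $F_0$ be the sets of outer cells and of core cells, respectively, at which quiet extensions end.

For a finite word $b$ over $\{\emptyset\}\times\Gamma$, let $F(b)$ be the set of core cells at which some extension ends whose word $v'$ satisfies

$$\langle v'\rangle\text{ is a prefix of }\langle vb\rangle .$$

The set $F(b)$ contains $F_0$ and can only grow when $b$ is extended. Call $b$ *ready* if $Y_0\subseteq\mathrm{Attr}(F(b))$, and put

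$$\mathcal F:=\{F(b): b\text{ is ready}\}.$$

Then $Y_0\subseteq Y(\mathcal F)$.

If Player 1 only repeats the last letter of $v$, then $\sigma$ keeps the play in $Y_0$ until it reaches $F_0$. By (G2), any such play that never reaches $F_0$ visits finitely many cells. Lemma 4 shows that $(N,F_0,\mathcal F)$ is feasible.

*Step 2: playing the excursion.* In each round at an outer cell, let $b$ be the concatenation of the words actually announced since the excursion began, including the current one. While $b$ is not ready, Player 0 follows the waiting law of $(N,F_0,\mathcal F)$. At the first round in which $b$ is ready, it switches to $\rho_{F(b)}$ and keeps this law until the core is reached. The switch is possible because the waiting set lies in $\mathrm{Attr}(F(b))$. The whole excursion stays in $\mathcal E(N)$ until it reaches the core.

*Step 3: restoring synchronization.* Suppose that the excursion ends at a core cell $N'$, where Player 1 announces $w$. Let $\bar b$ be the concatenation of all words announced at outer cells during the excursion. Whether or not the switch occurred, $N'\in F(\bar b)$.

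Choose an extension witnessing this, with word $v'$. Since $v'$ extends $v$, we have $\langle v\bar b\rangle=\langle v'\rangle c$ for a possibly empty word $c$ over $\{\emptyset\}\times\Gamma$. Take this extension as the new shadow history, and announce $cw$ in it. This move is legal by Lemma 2(b). The shadow word $v'cw$ is equivalent to $v\bar bw$, and hence to the actual word. The round is synchronized.

*Step 4: plays in which every excursion ends.* Such a play visits the core infinitely often. The shadow histories extend one another and define a play of $\sigma$ that also visits the core infinitely often. Its duration is infinite, so its word is good by (G1). The two words have equivalent prefixes at every synchronized round, so they are equivalent. Hence the actual word is good.

*Step 5: plays with an endless excursion.* Let $\beta$ be the infinite word announced during this excursion. The actual word is equivalent to $v\beta$. Suppose that it is not good.

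Since the core is finite, the increasing sets $F(b)$ equal one set $F^*$ for all sufficiently long prefixes $b$ of $\beta$. We claim that $Y_0\subseteq\mathrm{Attr}(F^*)$.

Take a cell of $Y_0$ and a quiet extension ending there. Continue this extension with $\sigma$, letting Player 1 announce one letter per round as follows. If $[t_k,t_{k+1})$ contains an integer, it announces the next letter of $\beta$. Otherwise it repeats the last letter. With the words fixed in this way, $\sigma$ defines a strategy in the game on cells.

Suppose that one of its plays avoids the core forever. If the duration were finite, the word would be eventually constant. By (G2), the play would then visit finitely many cells, and so have infinite duration. The duration is therefore infinite, and the word is equivalent to $v\beta$. This contradicts (G1).

Hence every play reaches the core, and its first core cell lies in $F^*$ by definition. This proves the claim. All sufficiently long prefixes of $\beta$ are thus ready. Player 0 then switches to a return law and the excursion ends, a contradiction. This completes the proof of item 1.

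*Step 6: the bounds.* An outer cell of a synchronized round is either $N_0$ or a successor of a core cell. Every excursion therefore starts within two rounds of $N_0$ or of a visit to the core. Step 2 now gives item 2.

If $\phi$ is homing, a quiet continuation cannot avoid the core forever. It would have infinite duration by (G2), and hence a good word by (G1), although that word ends in some $(\emptyset,\kappa)^\omega$. Thus $Y_0\subseteq\mathrm{Attr}(F_0)$ and every $b$ is ready. Each excursion then uses a return law from its first round. Only finitely many ranks occur at the successors of $N_0$, taken over all $F$, which gives $j(N_0)$ and item 3. ∎

## VI. SYNTHESIS DETAILS: LOW-LEVEL

For specifications that are not homing, Theorem 1 needs a controller with bounded settled solutions. We now construct one for affine plants.

**Assumption 2.** The dynamics are $f(x,u)=Ax+Bu+g$, and $U$ is compact and convex with nonempty interior.

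### A. Closed Trajectories Far from the Regions

We first record a standard fact about systems with bounded inputs.

**Lemma 5.** Let all eigenvalues of $Q$ have modulus one, and let $c>0$. For every bounded set there is $j\ge1$ such that any two of its points are joined in exactly $j$ steps by the recursion $e_{i+1}=Qe_i+c_i$ with $|c_i|\le c$.

*Proof.* The sets reachable from $0$ in $j$ steps are convex and increase with $j$. Their support functions are $c\sum_{i<j}|(Q^\top)^iw|$. These diverge for every $w\ne0$, since $(Q^\top)^iw$ does not tend to zero. The union of the sets is therefore the whole space, and one of them contains any given cube. The same argument for $Q^{-1}$ steers a bounded set to $0$ in a fixed number of steps. Concatenate the two motions. ∎

The next lemma lets the plant wait far from the regions and later resume from the point where it stopped. Jordan blocks are allowed.

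**Lemma 6.** Let $\dot y=A_0y+B_0u$ be controllable on $\mathbb R^k$, let all eigenvalues of $A_0$ have zero real part, and let the inputs lie in a ball $V$ of positive radius centred at $0$. For every $r>0$ there is $R$ such that every $y$ with $|y|\ge R$ lies on a periodic trajectory that avoids $\mathbb B(0,r)$.

*Proof.* For $k\le1$, use $u=0$. For $k\ge2$, choose a two-dimensional invariant subspace of $A_0^\top$. It gives a surjective linear map $\Pi:\mathbb R^k\to\mathbb R^2$ with $\Pi A_0=J\Pi$, which we scale so that $\|\Pi\|\le1$. If $A_0$ is not nilpotent, choose the subspace so that $J$ has eigenvalues $\pm i\omega$ with $\omega>0$. The planar system $\dot s=Js+\Pi B_0u$ is controllable.

*Step 1: half turns in the plane.* There is $R_1$ such that every $s$ with $|s|\ge R_1$ can be steered to $-s$ outside $\mathbb B(0,r+1)$, with inputs in $\frac12V$, in a time $T>0$ for which $I+e^{A_0T}$ is invertible. There are three cases.

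- If $J=0$, then $\Pi B_0$ is onto, and we move slowly along a half circle.
- If $J\ne0$ is nilpotent, one input direction and a linear change of coordinates give $\dot s_1=s_2$, $\dot s_2=\alpha$. Take $\alpha=-a\operatorname{sign}s_1$ with a small constant $a>0$. The state runs around a level curve of $a|s_1|+s_2^2/2$, which is symmetric about the origin.
- If $J$ has eigenvalues $\pm i\omega$, the free motion takes $s$ to $-s$ along an ellipse in time $\pi/\omega$. For $T$ close to $\pi/\omega$, a small input achieves the same along a nearby curve. The function $\det(I+e^{A_0T})$ is analytic and nonzero at $T=0$, so its zeros are isolated and can be avoided.

In the first two cases $A_0$ is nilpotent, so $I+e^{A_0T}$ is always invertible.

*Step 2: joining points with the same projection.* Fix $s$ with $|s|\ge R_1$, and extend the input of Step 1 by $u(t+T)=-u(t)$. By invertibility, there is a solution $\hat y$ for this input with $\hat y(T)=-\hat y(0)$. It is $2T$-periodic. Since $I+e^{JT}$ is also invertible, $\Pi\hat y(0)=s$. Hence $|\Pi\hat y(t)|>r+1$ for all $t$.

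During period $i$, add a correction input that would steer $0$ to a chosen point $c_i\in\ker\Pi$ in time $2T$. By controllability, there is $c>0$ such that, for $|c_i|\le c$, this correction can be taken in $\frac12V$ with a response of norm at most $1$.

The subspace $\ker\Pi$ is $A_0$-invariant. A deviation from $\hat y$ that starts in $\ker\Pi$ therefore evolves there, from period to period, by $e_{i+1}=e^{2TA_0}e_i+c_i$. At intermediate times its projection has norm at most $1$. By Lemma 5, any two points of $\Pi^{-1}(s)$ are joined, in positive time, by a trajectory that avoids $\mathbb B(0,r)$.

*Step 3: closing the trajectory.* If $|\Pi y|\ge R_1$, join $y$ to itself by Step 2. Otherwise fix $s^*$ with $|s^*|=R_1$. Lemma 5, applied to the planar system sampled at unit times, gives a time $T_0$ in which any two points of $\mathbb B(0,R_1)\subset\mathbb R^2$ can be joined with inputs in $V$.

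Lift such planar motions to obtain trajectories of duration $T_0$ from $y$ to a point $y^+$, and from a point $y^-$ to $y$, where $\Pi y^\pm=s^*$. By Grönwall's inequality, both avoid $\mathbb B(0,r)$ if $|y|\ge R$ and $R$ is large. Step 2 joins $y^+$ to $y^-$. ∎

### B. A Separation Principle

**Theorem 2.** Under Assumption 2, the following are equivalent.

(i) From every initial state, some controller keeps each solution of (2) bounded under all sufficiently small disturbances.

(ii) The pair $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and $Ax_e+Bu_e+g=0$ for some $x_e$ and some $u_e\in\operatorname{int}U$.

(iii) For every $\delta>0$ there is $\delta'>0$ with the following property. For every labelling with bounded regions and every compact $K$, there is a compact set $C$ such that every specification that is $\delta$-realizable from each point of $K$ is $\delta'$-realizable from $K$ within $C$.

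In (iii), the controller can be taken finite-state if the specification is $\omega$-regular.

The spectral part of (ii) is the classical condition for stabilization with bounded inputs [16]. The new implication is that it yields (iii).

*Proof.* **(iii) ⇒ (i).** Take no regions and the specification `true`.

**(i) ⇒ (ii).** Let $w^*A=\lambda w^*$, where $|w|=1$ and $w$ is real if $\lambda$ is real. If $\operatorname{Re}\lambda>0$, then $w^*x$ diverges from large initial values, because the inputs are bounded.

If $\operatorname{Re}\lambda=0$ and $w^*B=0$, then $w^*x$ does not depend on the input. Compare $d=0$ with $d(t)=a\operatorname{Re}(e^{\lambda t}w)$ for a small $a>0$. The two values of $w^*x(t)$ differ in modulus by at least $a\int_0^t|\operatorname{Re}(e^{\lambda s}w)|^2ds$, which diverges. So one of the two solutions is unbounded. Both cases contradict (i), which proves the spectral conditions.

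For each small constant $d$, average (2) over $[0,T]$ along a bounded solution and let $T\to\infty$. This shows that $-d$ belongs to the closed convex set $\operatorname{im}A+BU+g$. Hence $0$ is an interior point of this set. Relative interiors commute with linear images and sums, so $0\in\operatorname{im}A+B(\operatorname{int}U)+g$.

**(ii) ⇒ (iii).** After a translation, $g=0$ and $0\in\operatorname{int}U$. Let $P$ be the spectral projection for the eigenvalues of $A$ with zero real part. The subsystem on $\operatorname{im}P$ is controllable, and the complementary subsystem is exponentially stable.

Choose $\eta\in(0,1)$ with $\eta|Bu|\le\delta/2$ on $U$, and a gain $G$ such that $A+BG$ is Hurwitz. Choose $\delta''\in(0,\delta/8]$ so small that all solutions of

$$\dot e=(A+BG)e+d,\qquad e(0)=0,\quad|d|\le\delta'',$$

satisfy $|e|\le\delta/8$ and $Ge\in\eta U$. This margin depends only on the plant and on $\delta$.

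Let $\phi$ be $\delta$-realizable from $x_0$. We construct a controller that $\delta''$-realizes $\phi$ from $x_0$ and has bounded settled solutions. Theorem 1 then gives (iii) with $\delta'=\delta''/2$.

*Model and reference.* Build $\mathcal G$ for the margins $\delta/2<\delta$. By Lemma 3, there is a strategy $\sigma$ from the cell of $x_0$ satisfying (G1). The controller keeps two disturbance-free copies of the plant, both starting at $x_0$: a *model* $\mu$, which may be paused, and a *reference* $\zeta$. Their inputs lie in $(1-\eta)U\subseteq U$.

The plant receives the reference input plus $G(\xi-\zeta)$. This input lies in $U$ by convexity, and $|\xi-\zeta|\le\delta/8$ at all times. The stable components $(I-P)\mu$ and $(I-P)\zeta$ are bounded by a constant $D$ that depends only on the plant and $x_0$.

*Constants.* Choose, in this order:

- $r>0$ such that $L=\emptyset$ on $\mathbb B(x,\delta)$ whenever $|Px|>r$;
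- $T$ such that $2D\,\|e^{At}(I-P)\|\le\delta/4$ for all $t\ge T$;
- $R>r$ as in Lemma 6, for the subsystem on $\operatorname{im}P$ and an input ball $V\subseteq(1-\eta)U$.

Enlarge $R$ so that no disturbance-free solution can pass from $|Px|\ge R$ to $|Px|\le r$ within time $T$.

*The controller.* Each round starts with $P\zeta=P\mu$, at the cell $N_k$ of $\mu$, and has two phases.

1. *Hold.* This phase takes place only if $|P\mu|\ge R$ and the signal observed so far, continued forever by its current letter, satisfies $\phi$. The model is paused, and $P\zeta$ follows a periodic trajectory from Lemma 6. The phase ends on completion of the first period during which the letter changed.
2. *Run.* Announce to $\sigma$ the letters observed since the start of the previous run, or since time $0$ if $k=0$. Let $u_k$ be its answer. Apply $(1-\eta)u_k$ to both $\mu$ and $\zeta$ for time $h_{N_k}$.

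*The rounds form a play.* At all times,

$$|\zeta-\mu|\le\delta/4\qquad\text{or}\qquad\min\{|P\zeta|,|P\mu|\}>r.\tag{7}$$

Indeed, $\zeta=\mu$ before the first hold. The second alternative applies during a hold and for $T$ time units after it. Between holds, $\zeta-\mu$ is a free motion of the stable subsystem whose initial norm is at most $2D$. So the first alternative applies once $T$ time units have passed.

Every observed label lies in $L(\mathbb B(\zeta,\delta/4))$. By (7), it therefore lies in $L(\mathbb B(\mu,\delta/2))$. During a run, $\mu$ solves (2) with input $u_k$ and disturbance $-\eta Bu_k$, whose norm is at most $\delta/2$. Lemma 2(a) shows that the cells and announced words form a play of $\sigma$.

*Correctness and boundedness.* If a hold lasts forever, the letter never changes again, and $\phi$ is satisfied by the test that started the hold. Moreover, $P\zeta$ is eventually periodic, so $\xi$ is bounded.

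Otherwise there are infinitely many runs. Their total duration is infinite, since in finite time the linear model would stay bounded and visit only finitely many cells. By (G1), the word is good, so $\theta$ satisfies $\phi$.

Suppose in this second case that $\theta$ is eventually constant. After its last change, the test for a hold reduces to $|P\mu|\ge R$, and any new hold would last forever. Hence $|P\mu|<R$ at the start of all sufficiently late rounds. The model moves by at most $1$ per round, so $P\zeta$ is bounded. Thus $\zeta$ and $\xi$ are bounded. ∎

## VII. EXAMPLES

The following examples show that instability can be unavoidable when a hypothesis is removed.

**Example 1 (no margin).** Consider

$$\dot x_1=u,\qquad\dot x_2=-x_2+u,\qquad\dot x_3=-x_3/3,\qquad|u|\le1,$$

without disturbance, starting at $(0,0,1)$. This plant satisfies Theorem 2(ii). Take the homing formula $\Box\Diamond\mathcal T$, where $\mathcal T=\{x\in[-1,1]^3:x_2+x_3\ge1\}$.

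From a time $t$ with $x_1(t)=0$, apply $u=-1$ and then $u=1$, each for time $T$. At the end, $x_1=0$ and $1-x_2\le2e^{-T}\le e^{-(t+2T)/3}=x_3$, provided $T$ is large. So $\mathcal T$ can be visited at arbitrarily late times.

However, visits at times $t_j\to\infty$ require

$$\int_0^{t_j}e^{-(t_j-s)}(1-u(s))\,ds\le e^{-t_j/3}.$$

It follows that $x_1(t_j)-x_1(t_j-T)\to T$ for every fixed $T$. Every such solution is unbounded. ∎

**Example 2 (unbounded regions).** Let $(y,\vartheta)\in\mathbb R^2\times\mathbb R$ obey

$$\dot y=u,\qquad\dot\vartheta=y_2\cos\vartheta-y_1\sin\vartheta,\qquad|u|\le\tfrac14,$$

up to small disturbances, with labels depending only on $y$. Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ be separated sectors of the annulus $1<|y|<3$, in counterclockwise order and indexed modulo 3. Require (1), require $y$ to stay in the annulus, and forbid a visit to $\mathcal T_{i-1}$ after $\mathcal T_i$ until $\mathcal T_{i+1}$ has been visited.

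Let $\alpha$ be the continuous polar angle of $y$, and start in the middle of $\mathcal T_1$ with $\vartheta=\alpha$. Since $\dot\vartheta=|y|\sin(\alpha-\vartheta)$ up to the disturbance, the bound $|\alpha-\vartheta|\le\pi/2$ persists in the annulus.

Moving counterclockwise to the requested sector and stopping there realizes the specification with a small margin. Its solutions are bounded whenever the context is eventually constant. But an environment that requests $\mathcal T_{i+1}$ whenever $\mathcal T_i$ is reached forces $\alpha\to\infty$, and hence $\vartheta\to\infty$, under every correct controller. ∎

**Example 3 (context-dependent dynamics).** Let $\dot x=A_\kappa x+d$, where $A_1,A_2$ are Hurwitz matrices admitting a destabilizing switching signal [4]. For the specification `true`, all settled solutions are bounded, but no controller can prevent divergence. ∎

**Example 4 (Theorem 2 fails for nonlinear plants).** Consider

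$$\dot x_1=x_1x_2+d_1,\qquad\dot x_2=x_2-x_2^3-u+d_2,\qquad u\in[0,1].$$

Under small disturbances, the input $u=1$ keeps the plant bounded from every initial state, because eventually $x_2<-1$. From $(10,1)$, the input $u=0$ robustly avoids the region $[-2,2]^2$.

Now apply $d=(0,-a)$ with $0<a\le1$, under any input. If $x_2\le a/2$ at some time, then eventually $x_2\in[-2,-1]$ and $x_1\to0$, so the region is entered. Otherwise $x_1$ grows exponentially. Every controller that robustly avoids the region therefore has an unbounded solution. In agreement with Theorem 1, this already happens under a constant context. ∎

## VIII. CONCLUSION

Under Assumption 1 and with a positive margin, it is enough to rule out divergence when the context eventually stops changing. A controller that is uniformly bounded under arbitrary switching then exists, with an arbitrarily small loss of margin and a bound that does not depend on the specification. For affine plants with convex input constraints, robust boundedness from every initial state and robust realizability can be checked separately.

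Our construction uses a partition of the state space and gives no explicit bound. It remains open to estimate the size of the wall, and to obtain the waiting and return laws efficiently from control Lyapunov functions.
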